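# Almost Sure Convergence of Stochastic Approximation Near the First Moment: A Dimension-Dependent Threshold for Noise That Is Lipschitz in Mean

Claude

*Autonomous unpublished manuscript*

## Abstract

We study Stochastic Approximation in $\mathbb R^d$ with a contractive operator and step sizes $\alpha/(n+K)$. The noise is unbiased, is generated by i.i.d. samples, and is Lipschitz in mean as a function of the state. For state-independent noise a first moment suffices for almost sure convergence, as in Kolmogorov's Strong Law of Large Numbers. We show that this fails for state-dependent noise in every dimension $d\ge2$. For $\beta>0$, a bound on the $L\log^\beta L$ moment of the noise, uniform in the state up to linear growth, guarantees almost sure convergence **if and only if $\beta>1-1/d$**. For $d\geq 2$ this follows from an exact series test for general moment conditions. Whenever the test fails, we construct noise for which the iterates are almost surely unbounded, although the operator is identically zero.

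## 1 Introduction

Let $T:\mathbb R^d\to\mathbb R^d$ be a contraction in some norm, with fixed point $x^\star$. The Stochastic Approximation (SA) algorithm starts from a given $x_0$ and iterates

$$x_{n+1}=(1-\alpha_n)x_n+\alpha_n\big(T(x_n)+\varepsilon_{n+1}\big),\qquad \alpha_n=\alpha(n+K)^{-\xi}, \tag{1}$$

where $\alpha,K>0$. Nguyen, Nguyen, Nguyen and Maguluri [1] prove almost sure convergence for $\xi\in(1/p,1]$ under martingale difference noise with a conditional $p$-th moment bound, $p\in(1,2)$. Their subsequent paper [2] covers all $p>1$.

Both papers are motivated by the Strong Law of Large Numbers (SLLN), which is the case $p=\xi=1$, but neither reaches it. Their counterexample at $\xi=1/p$ uses noise whose law changes with time. Section 2.6 of [2] notes that this leaves i.i.d. noise unaffected, and asks for convergence conditions on this boundary.

We study the boundary when the noise comes from a fixed oracle. Throughout, $|\cdot|$ is the Euclidean norm.

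**Assumption 1** (i.i.d. samples). *We have $\varepsilon_{n+1}=\varepsilon(x_n,Z_{n+1})$, where $\varepsilon$ is measurable, $Z,Z_1,Z_2,\dots$ are i.i.d., and $\mathbb E\,\varepsilon(x,Z)=0$ for every $x$.*

To describe moments close to the first, fix a nondecreasing $\phi:[0,\infty)\to[1,\infty)$ with $\phi(t)\to\infty$, and put $\Phi(t)=t\phi(t)$.

**Assumption 2** ($\Phi$-integrability). *There is $a<\infty$ such that, for every $x$,*
$$\mathbb E\,\Phi\!\left(\frac{|\varepsilon(x,Z)|}{1+|x-x^\star|}\right)\le a.$$

The choice $\phi(t)=\max\{1,t\}^{p-1}$ gives the multiplicative noise condition of [1].

**Assumption 3** (Lipschitz in mean). *There is $L<\infty$ such that $\mathbb E|\varepsilon(x,Z)-\varepsilon(y,Z)|\le L|x-y|$ for all $x,y$.*

Every integrable, centered, state-independent i.i.d. noise satisfies these assumptions for some $\phi$. The SLLN therefore suggests that every $\phi$ should suffice.

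**Question:** For which $\phi$ do Assumptions 1–3 imply $x_n\to x^\star$ almost surely when $\xi=1$?

**Contributions:** Every $\phi$ suffices when $d=1$. For $d\ge2$, the answer is exactly

$$\sum_{n\ge2}\frac{1}{\Phi(n)(\log n)^{1/d}}<\infty. \tag{2}$$

In particular, an $L\sqrt{\log L}$ moment is not enough in the plane. In contrast, for $p\in(1,2)$, a $p$-th moment and a Lipschitz condition in $L^p$ give convergence at $\xi=1/p$ in every dimension, with no logarithmic correction.

The dimension enters through a packing problem. Under Assumption 3, shocks of many different sizes must be spread over different parts of the state space. The iterate can meet enough of them only by following a long curve inside a small ball. Our counterexample makes the noise itself steer the iterate along such a curve.

**Related works:** For scalar SA with i.i.d. errors, Li [3] shows that a $p$-th moment is necessary and sufficient at step sizes $n^{-1/p}$. See also Goodsell and Hanson [4] for scalar results near the first moment. Karandikar, Rao and Vidyasagar [5] obtain convergence in $\mathbb R^d$ at $\xi=1/p$, $p\in[1,2)$, when the noise is an i.i.d. vector times a predictable scalar of linear growth. In that model a single distribution controls the tails at all states, and the dimension plays no role. The classical conditions for strong laws beyond the i.i.d. case are also dimension-free. They include Chung's condition $\sum_n1/\Phi(n)<\infty$ for independent variables [6], and Elton's $L\log L$ condition for identically distributed martingale differences [7]. To our knowledge, both directions of (2) are new.

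We borrow state-dependent truncation and the use of rare symmetric shocks from [1]. Lyapunov functions with Hölder gradients, and projection of the error onto a bounded set, are used in [2]. The observation that a fair game with a very rare outcome behaves for a long time like an unfair one goes back at least to Feller [8].

## 2 Almost Sure Convergence Analysis

### 2.1 Main Results

**Theorem 2.1.** *Let $\xi=1$, let $T$ be a contraction in some norm on $\mathbb R^d$, and let Assumptions 1–3 hold. If $d=1$, or if (2) holds, then $x_n\to x^\star$ almost surely.*

For $d\ge2$, condition (2) cannot be weakened.

**Theorem 2.2.** *Let $d\ge2$, $\xi=1$ and $\alpha,K>0$, and suppose that the series (2) diverges. There is a noise satisfying Assumptions 1–3 such that, for $T\equiv0$ and every $x_0$,*
$$\limsup_{n\to\infty}|x_n|=\infty\quad\text{almost surely}.$$
*Moreover, $Z$ takes countably many values, each map $\varepsilon(\cdot,z)$ is Lipschitz with compact support, and $\sup_x\mathbb E\,\Phi(|\varepsilon(x,Z)|)<\infty$.*

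For $\alpha=K=1$, these unbounded iterates are the sample averages $x_n=\frac1n\sum_{k=1}^n\varepsilon(x_{k-1},Z_k)$. Specializing both theorems gives the logarithmic threshold.

**Corollary 2.1.** *Let $d\ge1$, $\xi=1$, and $\phi(t)=\log^\beta(e+t)$ with $\beta>0$. Almost sure convergence holds for every contraction and every noise satisfying Assumptions 1–3 if and only if $\beta>1-1/d$.*

The next statement, proved by standard arguments in Appendix B, covers the boundary of the heavy-tailed regime in [1]. By Theorem 2.2, it is false for $p=1$ and $d\ge2$.

**Proposition 2.3.** *Let $p\in(1,2)$ and $\xi=1/p$, and let $T$ be a contraction. Suppose that Assumption 1 holds, that $\mathbb E|\varepsilon(x^\star,Z)|^p<\infty$, and that $\mathbb E|\varepsilon(x,Z)-\varepsilon(y,Z)|^p\le L^p|x-y|^p$ for all $x,y$. Then $x_n\to x^\star$ almost surely.*

**Remark 2.1.** Sharpness refers to the class defined by Assumptions 1–3. We do not claim that (2) remains necessary if $L$ must be small, or if the sample maps must be gradients.

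### 2.2 Proof of Theorem 2.1

Take $x^\star=0$ and $\mathcal F_n=\sigma(Z_1,\dots,Z_n)$. Every norm on $\mathbb R^d$ can be approximated, within any factor greater than one, by a norm of the form $(\sum_j\langle u_j,x\rangle^{2l})^{1/(2l)}$. We may therefore assume that $T$ is a $\rho$-contraction in a norm $\|\cdot\|$ that is smooth away from $0$. Assumptions 2 and 3 hold in this norm after changing $a$ and $L$ and rescaling the argument of $\phi$. This does not affect (2).

Constants $C$ below do not depend on $n$, $k$ or $x$. Put
$$\gamma=\frac{1-\rho}2,\qquad q=1+\frac1d,\qquad \Psi(t)=\log(1+t^q),\qquad Y(x)=\frac{\|\varepsilon(x,Z)\|}{1+\|x\|}.$$

**Robbins–Siegmund.** We use the following case of [9]. Suppose that $V_n,W_n\ge0$ are adapted and integrable, that $b_n\geq0$ is summable, and that $\mathbb E[V_{n+1}\mid\mathcal F_n]\le V_n-W_n+b_n$. Then almost surely $V_n$ converges and $\sum_nW_n<\infty$.

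We also need a smoothness bound, proved in Appendix A.

**Lemma 2.4.** *Let $s\in(1,2]$, $R\ge0$ and $U(x)=(\|x\|-R)_+^s$. For every $y$ and every centered random vector $h$, we have $\mathbb E\,U(y+h)\le U(y)+C\,\mathbb E\|h\|^s$, with $C$ independent of $R$.*

**A Shrinking Ball for the Bias.** Let $\tau_n=a/\phi(1/\alpha_n)$. Assumption 2 gives
$$\mathbb E\big[Y(x)\mathbf 1\{Y(x)>1/\alpha_n\}\big]\le\tau_n.$$
The series $\sum\alpha_n\tau_n$ may diverge, so we absorb this bias into the radius of a ball.

Choose $n_0$ such that $\alpha_n\le1/4$ and $\tau_n\le\gamma$ for $n\ge n_0$. Set $R_n=1$ for $n\le n_0$, and
$$R_{n+1}=(1-\gamma\alpha_n)R_n+\alpha_n\tau_n\qquad(n\ge n_0).$$
By induction $R_n\ge\tau_n/\gamma$ for $n\geq n_0$, so $R_n$ is nonincreasing. It tends to $0$ because $\tau_n\to0$ and $\sum\alpha_n=\infty$.

Write $\bar R_k=R_{2^k}$. Since $\gamma\alpha_nR_n=R_n-R_{n+1}+\alpha_n\tau_n$, condition (2) implies $\sum_n\alpha_nR_n(\log n)^{-1/d}<\infty$. Applying Cauchy condensation twice, we see that (2) implies
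$$\sum_j2^{j(1-1/d)}\,\bar R_{2^j}<\infty. \tag{3}$$

Our Lyapunov function is
$$V_n=\log\big(1+U_n(x_n)\big),\qquad U_n(x)=(\|x\|-R_n)_+^q.$$
As $R_n\le1$, we have $1+U_n(x)\ge(1+\|x\|)^q/9$.

**One-step Drift.** Let $n\ge n_0$, condition on $\mathcal F_n$, and write
$$x=x_n,\qquad B=1+\|x\|,\qquad y=x+\alpha_n(T(x)-x),\qquad h=\alpha_n\varepsilon_{n+1}.$$
Then $\|x\|/2\le\|y\|\le(1-2\gamma\alpha_n)\|x\|$. The truncated step $\tilde h=h\mathbf 1\{\|h\|\le B\}$ satisfies $\|\mathbb E\tilde h\|\le\alpha_n\tau_nB$. Hence
$$\|y+\mathbb E\tilde h\|-R_{n+1}\le(1-\gamma\alpha_n)(\|x\|-R_n).$$
Lemma 2.4 now gives $\mathbb E\,U_{n+1}(y+\tilde h)\le(1-\gamma\alpha_n)U_n(x)+C\,\mathbb E\|\tilde h\|^q$. By concavity of the logarithm,
$$\mathbb E\log\big(1+U_{n+1}(y+\tilde h)\big)\le V_n-\gamma\alpha_n\frac{U_n(x)}{1+U_n(x)}+C\,\mathbb E\frac{\|\tilde h\|^q}{B^q}.$$
On the event $\|h\|>B$, undoing the truncation costs
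$$\log\frac{1+U_{n+1}(y+h)}{1+U_{n+1}(y)}\le\log\frac{4\|h\|^q}{B^q/36}\le C\,\Psi(\|h\|/B).$$
Since $t^q\le2\Psi(t)$ on $[0,1]$, the two error terms together are at most $C\,\mathbb E\Psi(\alpha_nY(x))$.

Define the cost of the noise at scale $2^k$ by
$$g_k(x)=2^k\,\mathbb E\,\Psi\big(2^{-k}Y(x)\big).$$
For $2^k\le n<2^{k+1}$, we have $\alpha_n\le\alpha2^{-k}\le C\alpha_n$. Also $\Psi(\alpha t)\le\max\{1,\alpha^q\}\Psi(t)$. Thus, for some constant $C_1$,
$$\mathbb E[V_{n+1}\mid\mathcal F_n]\le V_n-\gamma\alpha_n\frac{U_n(x_n)}{1+U_n(x_n)}+C_1\alpha_n\,g_k(x_n). \tag{4}$$

**Noise Bounds.** Splitting the expectation at $Y(x)=2^{k/2}$ gives
$$\sup_xg_k(x)\le C\big(2^{-k(q-1)/2}+1/\phi(2^{k/2})\big)\longrightarrow0. \tag{5}$$
Next, $0\le\Psi'(t)\le2\min\{t^{q-1},t^{-1}\}$, so $\sum_k\Psi'(2^{-k}t)\le C$ uniformly in $t$. Moreover $\mathbb EY(x)\le a$, and Assumption 3 gives $\mathbb E|Y(x)-Y(x')|\le(L+a)\|x-x'\|$. Consequently, for some $\Lambda>0$,
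$$\sum_kg_k(0)<\infty,\qquad \sum_k|g_k(x)-g_k(x')|\le\Lambda|x-x'|. \tag{6}$$

**Packing Bound.** The following elementary estimate of Sobolev type is where the dimension enters.

**Lemma 2.5.** *Let $\omega_k(r)=\max_{\|x\|\le r}|g_k(x)-g_k(0)|$. Then $\sum_k\omega_k(r)^d\le Cr^d$ for every $r>0$.*

*Proof.* By equivalence of norms, it suffices to treat Euclidean balls. Let $x$ attain $\omega=\omega_k(r)>0$, and note that $\omega\le\Lambda r$. If $z\perp x$ and $|z|\le\omega/(4\Lambda)$, then $|g_k(z+x)-g_k(z)|\ge\omega/2$. Integrating along the parallel segments $[z,z+x]$ gives
$$\int_{|u|\le2r}|\nabla g_k(u)|\,du\ge c_d\,\Lambda^{1-d}\omega^d.$$
Applying (6) to difference quotients in each coordinate shows that $\sum_k|\nabla g_k|\le d\Lambda$ almost everywhere. Summing over $k$ proves the lemma. $\square$

**Lemma 2.6.** *Suppose that $d=1$ or that (2) holds. For every $\theta>0$ there is a summable sequence $c_k\ge0$ such that*
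$$g_k(x)\le c_k+\theta(\|x\|-\bar R_k)_+^q\qquad\text{whenever }\|x\|\le2.$$

*Proof.* Put $\theta_j=\theta2^{-(j+2)q}$ and
$$c_k=g_k(0)+\omega_k(2\bar R_k)+\sum_{j\ge-1}\theta_j^{1-d}\,\omega_k(2^{-j})^d.$$
The inequality is immediate if $\|x\|\le2\bar R_k$. Otherwise, choose $j\ge-1$ with $2^{-j-1}<\|x\|\le2^{-j}$. Then $\theta(\|x\|-\bar R_k)^q\ge\theta_j$, and the inequality follows from $\omega\le\theta_j+\theta_j^{1-d}\omega^d$ with $\omega=\omega_k(2^{-j})$.

The first term of $c_k$ is summable by (6). By Lemma 2.5, the third term sums to at most
$$C\sum_j2^{jq(d-1)-jd}=C\sum_j2^{-j/d}<\infty.$$
If $d=1$, the second term sums to at most $\sum_k\omega_k(2)<\infty$. If $d\ge2$, Hölder's inequality and Lemma 2.5 give
$$\sum_{2^j\le k<2^{j+1}}\omega_k(2\bar R_k)\le C\,2^{j(1-1/d)}\,\bar R_{2^j},$$
which is summable by (3). $\square$

**Convergence of the Iterates.** Apply Lemma 2.6 with $\theta=\gamma/(10C_1)$, and let $2^k\le n<2^{k+1}$. If $\|x\|\le2$, then $(\|x\|-\bar R_k)_+^q\le U_n(x)\le4$. If $\|x\|>2$, then $U_n(x)\ge1$, while (5) gives $C_1g_k(x)\le\gamma/4$ for large $k$. In both cases, for large $n$, (4) becomes
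$$\mathbb E[V_{n+1}\mid\mathcal F_n]\le V_n-\frac{\gamma\alpha_n}2\frac{U_n(x_n)}{1+U_n(x_n)}+C_1\alpha_nc_k.$$
The last terms sum to at most $C_1\alpha\sum_kc_k$. By Robbins–Siegmund, $U_n(x_n)$ converges almost surely, and the limit is $0$ because $\sum\alpha_n=\infty$. Hence $\|x_n\|\le R_n+U_n(x_n)^{1/q}\to0$. $\square$

**Remark 2.2.** Suppose instead that the noise is an arbitrary martingale difference sequence obeying the conditional form of Assumption 2. Then (4) and (5) still apply, with conditional expectations, and give convergence when $\sum_n1/\Phi(n)<\infty$. That condition is exact for this larger class: take independent noises equal to $\pm ne_1$ with probability $1/(2\Phi(n))$ each, and $0$ otherwise. So for $d\ge2$, Assumptions 1 and 3 together gain exactly the factor $(\log n)^{1/d}$ in (2).

### 2.3 Outline of the Counterexample

The full proof of Theorem 2.2 is in Appendix C. Its basic tool is the centered noise
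$$f(x)\big(1-\mathbf 1_A/\mathbb P(A)\big).$$
At times well before $1/\mathbb P(A)$, this acts as the deterministic drift $f$. At much later times it averages out.

Up to times exponential in $N$, the moment bound permits such a drift of size $r\approx1/\phi(e^{CN})$. A ball of radius $r$ contains about $N$ disjoint balls of radius $w\approx rN^{-1/d}$. We use the drift to visit them in order, one per unit of $\sum\alpha_n$. Each small ball carries a shock whose size is tuned to the time of the visit. Assumption 3 allows a jump of order one with probability of order $w$ per visit. The tour therefore produces a jump with probability of order $rN^{1-1/d}$, which matches the terms of (3).

# Appendix

## A Proof of Lemma 2.4

The gradient $\mathbf n(x)$ of $\|\cdot\|$ is homogeneous of degree zero and smooth away from $0$. For nonzero $x,y$, it follows that
$$|\mathbf n(x)-\mathbf n(y)|\le C\min\{1,\|x-y\|/\|x\|\}\le C(\|x-y\|/\|x\|)^{s-1}.$$
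We have $\nabla U(x)=s(\|x\|-R)_+^{s-1}\mathbf n(x)$ and $\nabla U(0)=0$. The factor $(\|x\|-R)_+^{s-1}$ is $(s-1)$-Hölder and is at most $\|x\|^{s-1}$. So $\nabla U$ is $(s-1)$-Hölder uniformly in $R$, and
$$U(y+h)\le U(y)+\langle\nabla U(y),h\rangle+C\|h\|^s.$$
Take expectations. $\square$

## B Proof of Proposition 2.3

Choose $\|\cdot\|$ and $\gamma$ as in Section 2.2, with $x^\star=0$. Apply Lemma 2.4 with $s=p$ and $R=0$. For large $n$,
$$\mathbb E\|x_{n+1}\|^p\le(1-2\gamma\alpha_n)\mathbb E\|x_n\|^p+C\alpha_n^p\big(1+\mathbb E\|x_n\|^p\big).$$
Since $\alpha_{n+1}/\alpha_n=1-o(\alpha_n)$, induction gives $\mathbb E\|x_n\|^p=O(\alpha_n^{p-1})$. As $\sum\alpha_n^{2p-1}<\infty$, Lemma 2.4 shows that the martingale with increments $\alpha_n(\varepsilon(x_n,Z_{n+1})-\varepsilon(0,Z_{n+1}))$ is bounded in $L^p$. Hence it converges almost surely.

For centered i.i.d. $X_n\in L^p$ with $1<p<2$, the series $\sum n^{-1/p}X_n$ converges almost surely [10]. The differences $\alpha_n-\alpha(n+1)^{-1/p}$ are absolutely summable, so $\sum\alpha_n\varepsilon(0,Z_{n+1})$ converges as well.

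Thus $t_n=\sum_{k\ge n}\alpha_k\varepsilon_{k+1}\to0$ almost surely. The sequence $u_n=x_n+t_n$ satisfies $\|u_{n+1}\|\le(1-2\gamma\alpha_n)\|u_n\|+2\alpha_n\|t_n\|$ for large $n$. Therefore $u_n\to0$ and $x_n\to0$. $\square$

## C Tightness of Condition (2) (Theorem 2.2)

In this appendix, positive constants $c,C$ depend only on $d,\alpha,K$. Set
$$\epsilon_0=\min\{\alpha,1/5\},\qquad \epsilon_1=\frac1{200(4+\alpha)},\qquad \Theta=\lceil20/\epsilon_0\rceil.$$

### C.1 Scales and the Track

**Lemma C.1.** *There are strictly increasing powers $M_i$ of $6$ and radii $r_i$ such that, with $N_i=M_i^d$ and $m_i=2^{\Theta N_i}$,*
$$r_{i+1}\le\frac{r_i}{32},\qquad M_i^{-d}\le r_i\le M_i^{1-d},\qquad r_i\,\phi(m_i^7)\le1,\qquad\sum_ir_iM_i^{d-1}=\infty. \tag{7}$$

*Proof.* Substitute $t=2^{7\Theta u^d}$ in the divergent integral $\int^\infty dt/(\Phi(t)(\log t)^{1/d})$. By monotonicity of $\phi$,
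$$\sum_j6^{j(d-1)}\big/\phi\big(2^{7\Theta6^{jd}}\big)=\infty.$$
Let $\hat r_j$ be $\min\{6^{-j(d-1)},1/\phi(2^{7\Theta6^{jd}})\}$, rounded down to a power of $32$. Then $\hat r_j\downarrow0$ and $\sum_j\hat r_j6^{j(d-1)}=\infty$.

For each value of $\hat r_j$, keep only the last index with that value. Since $d\ge2$, the weights grow geometrically, so the sum still diverges. Then discard the indices with $\hat r_j<6^{-jd}$, whose total contribution is finite. Enumerate the remaining pairs $(6^j,\hat r_j)$ as $(M_i,r_i)$. $\square$

By dropping finitely many terms, we assume that $M_1$ is large enough, in terms of $d,\alpha,K$, for all estimates below. Note that $m_{i+1}\ge m_i^{36}$. Put
$$w_i=\frac{r_i}{32dM_i},\qquad J_i=1+\sum_{j\le i}r_jM_j^{d-1}.$$
A divergent positive series remains divergent when its terms are divided by their partial sums. Therefore
$$N_iw_i\le1,\qquad J_i\le M_i,\qquad J_i\to\infty,\qquad\sum_iN_iw_i/J_i=\infty. \tag{8}$$

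**Lemma C.2** (Track). *Let $M\geq1$ be an integer and $N=M^d$. There are a curve $\Gamma:[-1,N+1]\to\mathbb R^d$ and a $12$-Lipschitz field $G:\mathbb R^d\to\mathbb R^d$ such that:*

1. *$|G|\le2$, $G(y)=-y$ for $|y|\le2$, and $G(y)=0$ for $|y|\ge8dM$;*
2. *$\Gamma'=G(\Gamma)$, $|\Gamma'|\le1$, and $\Gamma'$ is $8$-Lipschitz;*
3. *$\Gamma(s)=(4+s)e_1$ for $|s|\le1$, and $3\le|\Gamma|\le7+dM$;*
4. *$|\Gamma(s)-\Gamma(s')|>1/5$ whenever $|s-s'|\ge1/2$.*

*Proof.* Let $\ell:[-2,N+2]\to\mathbb R^d$ be a unit-speed self-avoiding lattice path. It goes straight from $2e_1$ to $7e_1$, and then snakes through all points of $7e_1+\{0,\dots,M-1\}^d$. Nonadjacent edges are at distance at least $1$, so
$$|\ell(s)-\ell(s')|\ge\min\{1,|s-s'|/\sqrt2\}.$$
Define $\Gamma(s)=4\int_{-1/8}^{1/8}\ell(s+t)\,dt$. Property 3 and the bounds on $\Gamma'$ are immediate. Property 4 follows from $|\Gamma-\ell|\le1/16$.

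If $|s-s'|\le1/2$, then $\Gamma'$ between $s$ and $s'$ is a convex combination of two unit vectors that are equal or orthogonal. Hence $|\Gamma(s)-\Gamma(s')|\ge|s-s'|/\sqrt2$. Together with property 4, this shows that $\Gamma(s)\mapsto\Gamma'(s)$ is well defined and $12$-Lipschitz.

Properties 1 and 2 prescribe $G$ on three sets at mutual distance at least $1$, and the prescribed map is $12$-Lipschitz on their union. By Kirszbraun's theorem [11], a Lipschitz map from a subset of $\mathbb R^d$ to $\mathbb R^d$ extends to all of $\mathbb R^d$ with the same constant. Extend, and then project the values onto the ball of radius $2$. $\square$

### C.2 The Noise

The noise is a sum over countably many *channels* $\lambda$:
$$\varepsilon(x,Z)=\sum_\lambda\zeta_\lambda f_\lambda(x),\qquad Z=(\zeta_\lambda)_\lambda.$$
The $\zeta_\lambda$ are independent. Channel $\lambda$ *fires* with probability $\pi_\lambda$ and is otherwise *silent*. There are two types.

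- A *skew* channel has $\zeta_\lambda=1$ when silent and $\zeta_\lambda=1-1/\pi_\lambda$ when it fires.
- A *symmetric* channel has $\zeta_\lambda=0$ when silent and $\zeta_\lambda=\pm1/\pi_\lambda$, with a fair sign, when it fires.

For both types,
$$\mathbb E\zeta_\lambda=0,\qquad \mathbb E|\zeta_\lambda|\le2,\qquad |\zeta_\lambda|\le1/\pi_\lambda,\qquad \mathbb E\zeta_\lambda^2\le1/\pi_\lambda.$$

The channels are grouped into epochs $i=1,2,\dots$. Let
$$\chi(t)=\min\{1,(2-t)_+\},\qquad H_i(x)=\chi(|x|/r_i)\,x.$$
For epoch $i$ we drop the index $i$ from $M,N,m,r,w,J$, and take $\Gamma,G$ from Lemma C.2. Define a center, local coordinates and a working region by
$$o=\tfrac r2e_1,\qquad y=(x-o)/w,\qquad Q=\{|y|\le8dM\}=\{|x-o|\le r/4\}.$$
With $t_k=m^4e^{k/\alpha}$, epoch $i$ has the following $N+3$ channels.

| Channel | Type | Field $f_\lambda(x)$ | $\pi_\lambda$ |
|---|---|---|---|
| Guide | skew | $H_i(x)-H_{i+1}(x)+wG(y)$ | $m^{-6}$ |
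| Collector | skew | $-3w\,\chi\big(\lvert x\rvert/(2r)\big)\big(1-\chi(\lvert y\rvert)\big)\,y/\lvert y\rvert$ | $m^{-3}$ |
| Launcher | symmetric | $(4w/\alpha)\,\chi(\lvert y\rvert)\,e_1$ | $m^{-4}$ |
| Shock $k$, for $1\le k\le N$ | symmetric | $w\,\chi\big(20\lvert y-\Gamma(k)\rvert\big)\,e_1$ | $w/(Jt_k)$ |

Since $\log m\ge13N/\epsilon_0$, we have $m^4e^{(N+1)/\alpha}<m^5$, and all the probabilities lie in $[m^{-6},m^{-3}]$. The probability that some channel of the epoch fires in one sample is at most $(N+3)m^{-3}\le m^{-2}$. So almost surely only finitely many channels fire in each sample, and we restrict $Z$ to this countable set of outcomes.

**Size of the Fields.** Let $S_i=\{r_{i+1}\le|x|\le4r_i\}$. Each point lies in at most two of these shells. Every field of epoch $i$ is $C$-Lipschitz, is bounded by $Cr_i$, and vanishes for $|x|\ge4r_i$. The shock fields have disjoint supports by Lemma C.2(4).

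On $|x|<r_{i+1}$, only the collector of epoch $i$ is nonzero. There $|y|\ge8dM_i$, so its local Lipschitz constant is at most $C/M_i$. Writing $\operatorname{lip}$ for the pointwise Lipschitz constant, we obtain
$$\sum_{\lambda\in\text{epoch }i}\Big(\frac{|f_\lambda(x)|}{r_i}+\operatorname{lip}f_\lambda(x)\Big)\le C\Big(\mathbf 1_{S_i}(x)+\frac1{M_i}\Big). \tag{9}$$
Summing over $i$, and integrating along segments, gives
$$\sum_\lambda|f_\lambda(x)|\le C,\qquad\sum_\lambda|f_\lambda(x)-f_\lambda(x')|\le C|x-x'|. \tag{10}$$
This proves Assumptions 1 and 3. It also shows that every sample map is Lipschitz, with support in $\{|x|\le4r_1\}$.

**Moment Bound.** Let $I$ be the last epoch in which a channel of $Z$ fires, with $I=1$ if none does. By (10), $|\varepsilon(x,Z)|\le Cm_I^6\le m_I^7$. Hence (7) gives
$$\Phi(|\varepsilon(x,Z)|)\le r_I^{-1}\sum_\lambda|\zeta_\lambda||f_\lambda(x)|.$$
For $\lambda$ in epoch $i$, independence of the later epochs yields
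$$\mathbb E\big[|\zeta_\lambda|\,r_I^{-1}\big]\le2\Big(r_i^{-1}+\sum_{j>i}r_j^{-1}m_j^{-2}\Big)\le C/r_i.$$
Now (9) gives $\sup_x\mathbb E\,\Phi(|\varepsilon(x,Z)|)\le C$, which implies Assumption 2.

### C.3 Infinitely Many Successful Epochs

Fix $x_0$ and run (1) with $T\equiv0$. A channel *fires at step $n$* if it fires in $Z_{n+1}$.

Fix an epoch $i$. Let $\eta_{n+1}$ be the part of $\varepsilon_{n+1}$ contributed by all earlier epochs, together with the collector of epoch $i$ when $n\ge m^4$. Define
$$D_n=\sum_{l=m}^{n-1}\alpha_l\eta_{l+1},\qquad s(n)=\alpha\log(n/m^4),\qquad I_k=\{n:|s(n)-k|<1/2\}.$$
The epoch is *successful* if the following four events occur.

- **(E1)** All channels of epoch $i$ are silent at steps in $[m,m^2)$. Its guide and all channels of later epochs are silent at steps in $[m,m^5)$.
- **(E2)** $\sup_{n\ge m}|D_n|\le m^{-1/4}$.
- **(E3)** The first step $\nu\ge m$ at which the launcher fires lies in $[m^4,(1+\epsilon_1)m^4]$, and the sign is positive.
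- **(E4)** There is exactly one pair $(k,\mu)$ with $\mu\in I_k$ such that shock $k$ fires at step $\mu$. This pair satisfies $|s(\mu)-k|\le1/100$.

By a union bound, (E1) fails with probability at most $CN/m$.

The process $D_n$ is a martingale. Since $m_{i-1}^6\le m^{1/6}$, we have
$$\mathbb E|\eta_{n+1}|^2\le Cm^{1/6}+Cm^3\mathbf 1\{n\ge m^4\}.$$
Thus $\sup_n\mathbb E|D_n|^2\le Cm^{-5/6}$, and by Doob's inequality (E2) fails with probability at most $Cm^{-1/3}$. Both failure probabilities are summable over $i$. Almost surely, (E1) and (E2) hold for all large $i$.

Event (E3) has probability at least $c$. For (E4), both $I_k$ and its subset $\{|s(n)-k|\le1/100\}$ contain between $ct_k$ and $Ct_k$ integers. Using $Nw/J\le1$,
$$\mathbb P(\mathrm{E4})\ge\Big(\sum_{k=1}^Nct_k\frac{w}{Jt_k}\Big)\prod_{k=1}^N\Big(1-\frac w{Jt_k}\Big)^{Ct_k}\ge c\,\frac{Nw}J.$$
The events (E3) and (E4), over all epochs, involve disjoint sets of channels and are therefore independent. By (8) and the second Borel–Cantelli lemma, almost surely infinitely many epochs are successful.

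### C.4 A Successful Epoch Produces a Large Jump

**Lemma C.3.** *If the epoch is successful and $|x_m|\le M$, then $|x_{\mu+1}-x_\mu|\ge cJ-1$.*

*Proof.* The argument is pathwise. Put
$$y_n=(x_n-o)/w,\qquad z_n=y_n-D_n/w,\qquad\delta=m^{-\epsilon_0}\le e^{-13N}.$$
Since $1/w\le CM^{d+1}$, event (E2) gives $|y_n-z_n|\le\delta$ for all $n\ge m$.

**Step 1: the collector brings the iterate near $o$.** For $m\le n<m^2$, event (E1) gives
$$x_{n+1}=x_n+\alpha_n\big(b(x_n)+\eta_{n+1}\big),$$
where $b(x)$ is $-x$ plus the guide and collector fields of all epochs $j\ge i$. The terms $H_j-H_{j+1}$ telescope, so
$$b(x)=-x+H_i(x)+wG(y)+f_{\rm coll}(x)+F(x).$$
Here $f_{\rm coll}$ is the collector field of epoch $i$. The remainder $F$ vanishes for $|x|\ge r/8$ and satisfies $|F|\le5\sum_{j>i}w_j\le w/6$.

Let $v=x-o$ and $\kappa=w/(3r)=1/(96dM)$. We claim that
$$\langle b(x),v\rangle\le-\kappa|v|^2\qquad\text{for all }x. \tag{11}$$
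We always have $\langle f_{\rm coll},v\rangle\le0$. There are three cases.

- If $|x|\ge2r$, then $b=-x+f_{\rm coll}$ and $\langle x,v\rangle\ge\frac23|v|^2$.
- If $|y|\le2$, then $b=-v+f_{\rm coll}$.
- Otherwise $\langle f_{\rm coll},v\rangle=-3w|v|$ and $|v|\le5r/2$. The term $-x+H_i(x)$ vanishes for $|x|\le r$ and is a nonpositive multiple of $x$ elsewhere, so its inner product with $v$ is nonpositive. Hence $\langle b,v\rangle\le(-3+2+\frac16)w|v|\le-\kappa|v|^2$.

This proves (11).

By (10), $b$ is $C$-Lipschitz, and $b(o)=0$. Since $\alpha_n\le\alpha/m$ is much smaller than $\kappa$, expanding the square gives $|v+\alpha_nb(o+v)|\le(1-\kappa\alpha_n/2)|v|$. Therefore
$$|z_{n+1}|\le(1-\kappa\alpha_n/2)|z_n|+C\alpha_n\delta.$$
We have $|z_m|\le CM^{d+2}$ and $\sum_{m\le n<m^2}\alpha_n\ge cM^d$. As $d\ge2$,
$$|z_{m^2}|\le CM^{d+2}e^{-cM^{d-1}}+CM\delta\le1/2.$$

**Step 2: the launcher places it on the track.** On $Q$, all later epochs vanish, and $-x$ plus the silent guide equals $wG(y)$.

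Suppose that $m^2\le n<\nu$ and $|z_n|\le1/2$. Then $|y_n|\le1$, so the collector and shock fields vanish at $x_n$, whether or not they fire. The launcher is silent. Thus $z_{n+1}=z_n-\alpha_ny_n$, and
$$|z_{n+1}|\le(1-\alpha_n)|z_n|+\alpha_n\delta.$$
By induction this holds for all $m^2\le n<\nu$. Since $\sum_{m^2\le n<m^4}\alpha_n\ge\alpha\log m$, we get $|z_\nu|\le\delta+m^{-\alpha}\le2\delta$.

At step $\nu$, the launcher adds $\frac{4m^4}{\nu+K}e_1$ to this recursion. Set $\sigma_{\nu+1}=\frac{4m^4}{\nu+K}-4\in[-1,0]$. By Lemma C.2(3),
$$|z_{\nu+1}-\Gamma(\sigma_{\nu+1})|\le2\delta.$$

**Step 3: it follows the track on schedule.** For $n>\nu$, define $\sigma_{n+1}=\sigma_n+\alpha_n$. Comparing the sum with an integral gives
$$|\sigma_n-s(n)|\le(4+\alpha)\epsilon_1+Cm^{-4}\le1/100.$$
In particular, $\sigma_n\in[-1,N+1]$ for $\nu<n\le\mu$. Note also that $\nu<\mu<m^5$.

Let $\Delta_n=|z_n-\Gamma(\sigma_n)|$. We prove by induction that $\Delta_n\le1/100$ for $\nu<n\le\mu$. Suppose that this holds up to some $n<\mu$. Then
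$$|y_n-\Gamma(s(n))|\le3/100. \tag{12}$$
So $x_n\in Q$ and $|y_n|>2$, and the launcher field vanishes at $x_n$.

Consider any shock $l$. If $n\notin I_l$, then Lemma C.2(4) gives $|y_n-\Gamma(l)|>1/10$, so its field vanishes at $x_n$. If $n\in I_l$, then it is silent by (E4). The collector is now part of $\eta_{n+1}$. Consequently $z_{n+1}=z_n+\alpha_nG(y_n)$.

By Lemma C.2(2),
$$\Delta_{n+1}\le(1+12\alpha_n)\Delta_n+12\alpha_n\delta+4\alpha_n^2.$$
Since $\alpha_n\le3\delta$, this implies $\Delta_{n+1}+2\delta\le(1+12\alpha_n)(\Delta_n+2\delta)$. Iterating from $\nu+1$,
$$\Delta_{n+1}\le4\delta e^{12(N+2)}\le4e^{24-N}\le1/100.$$
This completes the induction.

**Step 4: the shock hits.** By (12) at $n=\mu$ and by (E4), we have $|y_\mu-\Gamma(k)|\le4/100$. The field of shock $k$ therefore equals $we_1$ at $x_\mu$, while the launcher and the other shock fields vanish there. Hence
$$x_{\mu+1}-x_\mu=\pm\alpha_\mu Jt_k\,e_1+\alpha_\mu wG(y_\mu)+D_{\mu+1}-D_\mu.$$
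Since $\mu\le Ct_k$, the first term has norm at least $cJ$. The remaining terms have total norm at most $1$. $\square$

**Conclusion.** Almost surely, infinitely many epochs are successful. Suppose that $(x_n)$ were bounded on such a sample path. Then $|x_{m_i}|\le M_i$ for all large $i$, so Lemma C.3 would give increments of norm at least $cJ_i-1$ for infinitely many $i$. Since $J_i\to\infty$, this contradicts boundedness. Hence $\limsup_n|x_n|=\infty$ almost surely, which proves Theorem 2.2. $\square$
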